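\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{thmtools,thm-restate}
\usepackage{tabularx}
\usepackage[round]{natbib}
\usepackage{hyperref}

\declaretheorem{theorem}
\declaretheorem[style=definition]{definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\calI}{\mathcal{I}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\ind}[1]{\mathbb{I}_{#1}}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}
\newcommand{\Acc}{\mathrm{Acc}}

\title{One Square is Enough:\\
A Short Proof of the Bias Bound for Multicalibrated LLM Judges}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A large language model (LLM) that judges pairs of answers can be
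systematically wrong on particular groups of inputs. Multicalibration corrects
such errors, but it only sees a representation of the input, from which the
groups may be impossible to identify. The residual bias decomposition of
\citet{barbera2026callm} bounds the bias that remains on an arbitrary group.
Its central step controls the part of the judge's error that is visible in the
representation, by bounding this quantity in terms of itself and solving a
quadratic inequality. We show that this step can be replaced by expanding the
square that defines the approximation error. The whole theorem then follows
from two displayed computations, under the original hypotheses and with a
slightly smaller bound. We also derive the accompanying accuracy theorem from
a single identity. The proofs use only the definition of conditional
expectation and the Cauchy--Schwarz inequality.
\end{abstract}

\section{Introduction}

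LLM judges stand in for human raters when two answers to a prompt must be
compared. Their verdicts are known to depend on the order, the length and the
source of the answers~\citep{zheng2023judging}. \citet{barbera2026callm} treat
each such bias as miscalibration on a group of inputs. Their method,
\texttt{CaLLM}, applies \emph{multicalibration}~\citep{hebert2018} over a
learned representation of the comparison. Their main theorem (Theorem~1 there)
bounds the remaining bias of any group, including groups that the calibrator
was never told about.

The theorem rests on one estimate. Let $\bar r$ be the part of the judge's
error that can be predicted from the representation. Multicalibration says that
$\bar r$ is nearly uncorrelated with each linear combination $k$ of the
calibrator's test functions whose coefficients are not too large. One must
deduce that $\bar r$ is small whenever it is close to such a $k$. The original
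proof, which is the only one we know of, tests the judge's error against
$\bar r$ itself, splits the result, applies Cauchy--Schwarz, and solves a
quadratic inequality for $\|\bar r\|$.

In this work, we start from the distance between $\bar r$ and $k$ instead.
Expanding its square gives
\[
  \|\bar r\|^2
  \;=\;
  \underbrace{\|\bar r-k\|^2}_{\text{approximation error}}
  \;+\;
  \underbrace{2\ip{\bar r}{k}}_{\text{calibration error}}
  \;-\;
  \underbrace{\|k\|^2}_{\ge\,0},
\]
and dropping the last term finishes the estimate. Expanding a square in this way
is a familiar device for relating multicalibration to squared
loss~\citep{gopalan2022omni,globus2023boosting}. Our observation is that it
yields the estimate needed here directly. To pass from this estimate to the bias
of a group, we keep the orthogonal splitting of \citet{barbera2026callm} and
prove it again.

\paragraph{Our contributions.} This note gives:
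\begin{itemize}
  \item[$(i)$] a short, self-contained proof of the residual bias decomposition,
  with no auxiliary lemma and no inequality to solve;
  \item[$(ii)$] a by-product of that proof, namely that a factor of the form
  $e+\sqrt a$ in the bound can be lowered to $\sqrt{e^2+a}$;
  \item[$(iii)$] a proof of the accuracy theorem of the same paper in which one
  classical identity replaces its two lemmas.
\end{itemize}

\section{Preliminaries}

\textbf{LLM-as-a-judge.}
We adopt the setting of \citet{barbera2026callm}. The input $X\in\calX$ is a
prompt with two answers, and $Y\in\{0,1\}$ records whether a human prefers the
first one. A judge is a map $f:\calX\to[0,1]$, with accuracy
$\Acc(f)=\Prob(\ind{\{f(X)\ge1/2\}}=Y)$. A representation is a map
$\phi:\calX\to\R^d$, and $\calH$ is a class of test functions
$h:\R^d\to[0,1]$. All maps are measurable.

\textbf{Bias groups.}
A group is an indicator $g:\calX\to\{0,1\}$, and $\calG$ is a collection of
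groups. We fix a finite collection $\calI$ of sub-intervals of $[0,1]$, called
confidence bands, and set $B_I=\{f(X)\in I\}$. From now on, $f$, $g$ and $h$
also denote the random variables $f(X)$, $g(X)$ and $h(\phi(X))$.

\begin{definition}[Per-group bias]
Let $\calI_g$ be the set of bands $I\in\calI$ with $\Prob(g=1,B_I)>0$. When
$\calI_g$ is nonempty, the bias of $f$ on $g$ is
\[
  \mathrm{bias}_{g,\calI}(f)
  :=\max_{I\in\calI_g}\bigl|\E[\,Y-f\mid g=1,\;B_I\,]\bigr|.
\]
\end{definition}

\textbf{Multicalibration.}
The tolerance allowed for a test function is proportional to its noise scale.

\begin{definition}[Multicalibration]
\label{def:mc}
Let $\alpha\ge0$ and $\tau_h(f):=\E[h^2f(1-f)]^{1/2}$. The judge $f$ is
\emph{$(\calH,\calI,\alpha)$-multicalibrated} if
\[
  \bigl|\E[(Y-f)\,h\,\ind{B_I}]\bigr|\le\alpha\,\tau_h(f)
  \qquad\text{for all }h\in\calH,\ I\in\calI.
\]
The same definition applies to a collection of groups, with $g(X)$ in place of
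$h(\phi(X))$.
\end{definition}

\noindent
Since $h^2\le1$ and $f(1-f)\le\frac14$, we always have $\tau_h(f)\le\frac12$.

\textbf{Working inside a band.}
For a band $I$ with $\Prob(B_I)>0$ and bounded random variables $u,v$, we write
\[
  \ip{u}{v}:=\E[uv\mid B_I],\qquad
  \|u\|:=\ip{u}{u}^{1/2},\qquad
  \bar u:=\E[u\mid\phi(X),B_I],
\]
leaving the dependence on $I$ implicit. Thus $\bar u$ is the conditional
expectation of $u$ given $\phi(X)$ under $\Prob(\,\cdot\mid B_I)$. It is a
bounded function of $\phi(X)$, and its defining property is
\begin{equation}
  \ip{u-\bar u}{w}=0
  \qquad\text{for every bounded function $w$ of $\phi(X)$.}
  \label{eq:orth}
\end{equation}

\section{Guarantees for Multicalibrated Judges}

The main theorem answers the following question.

\medskip
\noindent
\begin{tabularx}{\linewidth}{@{}lX@{}}
\textbf{Given:} & a judge that is multicalibrated against functions of
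$\phi(X)$, and a group $g$ that may depend on all of $X$;\\[0.3em]
\textbf{Do:} & bound the bias on $g$ in terms of what $\phi$ and $\calH$ miss
about the group and about the judge's error.
\end{tabularx}
\medskip

\noindent
\textbf{First}, we state this bound and explain its proof
(Section~\ref{sec:bias}). \textbf{Second}, we treat the effect of
multicalibration on accuracy (Section~\ref{sec:acc}). The two proofs are
independent of each other.

\subsection{The Bias Mitigation Guarantee}
\label{sec:bias}

Let $r:=\E[Y\mid X]-f$ be the systematic error of the judge. In our notation,
the three band-wise quantities of \citet{barbera2026callm} are
\[
  \lambda_I=\|r-\bar r\|,\qquad
  \varphi_I=\|g-\bar g\|,\qquad
  \psi_I=\|\bar g-h\|.
\]
The first two measure how much of the error and of the group is hidden from
$\phi$. The third measures how well $h$ imitates the visible part of the group.

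\begin{restatable}[Residual bias decomposition]{theorem}{residual}
\label{thm:bias}
Let $f$ be $(\calH,\calI,\alpha)$-multicalibrated. Fix $g\in\calG$ with
$\calI_g\ne\emptyset$, functions $h,h_1,\dots,h_m\in\calH$, and $C>0$. For each
band $I$ with $\Prob(B_I)>0$, choose $c_I\in\R^m$ with $\|c_I\|_1\le C$, and put
\[
  k_I=\sum_{j=1}^m c_{I,j}h_j,\qquad
  e_I=\|\bar r-k_I\|,\qquad
  \kappa_I=\sqrt{e_I^2+\frac{C\alpha}{\Prob(B_I)}}.
\]
Then
\[
  \mathrm{bias}_{g,\calI}(f)
  \le\max_{I\in\calI_g}
  \frac{\alpha\tau_h(f)+\Prob(B_I)\,[\lambda_I\varphi_I+\psi_I\kappa_I]}
       {\Prob(g=1,B_I)}.
\]
In particular, the bound holds with $\kappa_I$ replaced by
$\chi_I=e_I+\sqrt{C\alpha/\Prob(B_I)}$.
\end{restatable}
\begin{proof}
See Appendix~\ref{app:bias}.
\end{proof}

The version with $\chi_I$ is Theorem~1 of \citet{barbera2026callm}. The three
terms in the numerator come from the three pieces of
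$g=h+(g-\bar g)+(\bar g-h)$. The first piece is a test function, so
multicalibration controls it. The second is hidden from $\phi$, so it correlates
only with the hidden error $r-\bar r$. The third is a function of $\phi(X)$, so
it correlates only with the visible error $\bar r$, and the expanded square
gives $\|\bar r\|\le\kappa_I$.

The expansion also explains the form of $\kappa_I$. The quantity
$2\ip{\bar r}{k_I}-\|k_I\|^2$ is the decrease in squared loss, conditional on
$B_I$, obtained by changing the prediction from $f$ to $f+k_I$. Hence
$\|\bar r\|^2$ is exactly the error $e_I^2$ that this correction leaves, plus the
loss that it saves. For a multicalibrated judge, the saving is at most
$C\alpha/\Prob(B_I)$.

\subsection{The Predictive Performance Guarantee}
\label{sec:acc}

Let $f_0$ be a base judge and $f^\star$ its calibrated version. The base
decision defines the groups $g_-=\ind{\{f_0<1/2\}}$ and
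$g_+=\ind{\{f_0\ge1/2\}}$. Let $\calC$ be the set of inputs on which the
decisions $\ind{\{f_0\ge1/2\}}$ and $\ind{\{f^\star\ge1/2\}}$ differ. The next
statement is Theorem~2 of \citet{barbera2026callm}.

\begin{restatable}[Accuracy improvement]{theorem}{accuracy}
\label{thm:acc}
Let $f^\star$ be $(\calG^\star,\calI,\alpha)$-multicalibrated, where
$g_-,g_+\in\calG^\star$ and $[0,\frac12),[\frac12,1]\in\calI$. Put
$\tau^\uparrow=\tau_{g_-}(f^\star)$ and $\tau^\downarrow=\tau_{g_+}(f^\star)$.
Then
\[
  \Acc(f^\star)-\Acc(f_0)
  \ge\E\bigl[\,|2f^\star-1|\,\ind{\{X\in\calC\}}\bigr]
  -2\alpha(\tau^\uparrow+\tau^\downarrow).
\]
\end{restatable}
\begin{proof}
See Appendix~\ref{app:acc}.
\end{proof}

The change in accuracy is the expectation of an expression that is affine in
$Y$. Substituting $f^\star$ for $Y$ produces the first term, and two
multicalibration constraints bound the cost of the substitution.

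\section{Comparison with the Original Proof}

We compare our proof of Theorem~\ref{thm:bias} with Appendix~A.1 of
\citet{barbera2026callm} through three questions:
\begin{itemize}
  \item \textbf{Q1.} Which steps disappear?
  \item \textbf{Q2.} Which steps are shared?
  \item \textbf{Q3.} Is anything lost in the bound?
\end{itemize}
We describe both proofs in our notation, so that notation plays no part in the
comparison. We fix a band, drop its index, and write $a=C\alpha/\Prob(B)$.

\textbf{Q1: The self-bounding argument disappears.}
Both proofs bound $\ip{r}{k}$ by multicalibration. From there, the original
reaches $\|\bar r\|$ in five steps. It $(i)$ rewrites $\|\bar r\|^2$ as
$\ip{Y-f}{\bar r}$; $(ii)$ splits the second argument into $k$ and $\bar r-k$;
$(iii)$ projects the second piece back to $\ip{\bar r}{\bar r-k}$; $(iv)$ applies
Cauchy--Schwarz to obtain $\|\bar r\|^2\le e\|\bar r\|+a$; and $(v)$ solves this
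inequality. We replace all five by the single line~\eqref{eq:square}, in which
$\|\bar r\|$ appears on one side only.

\textbf{Q2: The orthogonal splitting is shared.}
Our second computation, \eqref{eq:split}, is the original decomposition into
hidden and visible parts, and we claim no novelty for it. It uses
Cauchy--Schwarz twice, once for each product in the statement. Our proof
contains no other use of that inequality.

\textbf{Q3: The bound becomes slightly smaller.}
We have $\chi^2-\kappa^2=2e\sqrt a$. So $\kappa<\chi$ whenever $e$ and $\alpha$
are positive, and $\chi=\sqrt2\,\kappa$ when $e^2=a$. This gain is within reach of
the original method too. That proof relaxes $C/2$ to $C$ and rounds up the root
of its quadratic; without these two losses it would give
$\|\bar r\|\le\frac12\bigl(e+\sqrt{e^2+2a}\bigr)$, which is at most $\kappa$.
Even this refined bound needs no quadratic inequality. Expanding squares gives
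$\|\bar r+k\|^2=e^2+4\ip{r}{k}\le e^2+2a$, and
$2\|\bar r\|\le\|\bar r-k\|+\|\bar r+k\|$.

\section{Related Work}

\textbf{Bias on unobserved groups.}
The setting, the original forms of both theorems, and the splitting
in~\eqref{eq:split} are due to \citet{barbera2026callm}. Earlier,
\citet{bharti2025proxy} bounded the calibration error on a group using the error
on a proxy group, the proxy's misclassification rate and the predictor's mean
squared error. The identity
$\ip{r}{g}-\ip{\bar r}{\bar g}=\ip{r-\bar r}{g-\bar g}$ behind the splitting is a
form of the law of total covariance. It also has the same form as the omitted
variable bias formula of \citet[Theorem~2]{chernozhukov2022long}.

\textbf{Multicalibration and loss minimization.}
Multicalibration was introduced by \citet{hebert2018}. Its extension to linear
combinations of tests, at a cost proportional to the $\ell_1$ norm of the
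coefficients, is standard; see, e.g., \citet{gopalan2023swap}.
\citet[Section~8.1]{gopalan2022omni} use a Pythagorean bound to compare a
multicalibrated predictor with such combinations. The closest precedent
for~\eqref{eq:square} is \citet[Theorem~3.2]{globus2023boosting}, who expand a
square and discard a nonnegative term to turn a squared-loss improvement on a
level set into a multicalibration violation. Our proof of
Theorem~\ref{thm:acc} combines the textbook formula for the difference in risk
of two classifiers~\citep[Chapter~2]{devroye1996} with the exchange of labels
for predictions used in loss outcome
indistinguishability~\citep{gopalan2023lossoi}. We borrow ideas from these works,
but our proofs invoke none of their results.

\section{Conclusion}

We proved the residual bias decomposition of \citet{barbera2026callm} by
expanding one square and splitting one inner product. The argument removes the
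self-bounding step of the original proof, needs no additional hypothesis, and
lowers $\chi_I$ to $\kappa_I$. The accuracy theorem follows from a separate
one-line identity.

\textbf{Limitations and future work.}
Our contribution is a simplification: the numerical gain is at most a factor
$\sqrt2$ in one term. Like the original statements, ours concern the population.
The quantities $\lambda_I$ and $e_I$ depend on the unknown $\E[Y\mid X]$, and we
do not address how to certify them from data.

\appendix

\section{Proofs}

\subsection{Proof of Theorem 1}
\label{app:bias}

\residual*

\begin{proof}
Fix $I\in\calI_g$, drop the index $I$, and let $p=\Prob(B)$. Conditioning on $X$
gives $\E[(Y-f)\,u\,\ind{B}]=p\ip{r}{u}$ for every bounded function $u$ of $X$.
So multicalibration says that $p\,|\ip{r}{h'}|\le\alpha\tau_{h'}(f)\le\alpha/2$
for all $h'\in\calH$, and $\|c\|_1\le C$ gives $2\ip{r}{k}\le C\alpha/p$.

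Expand $e^2=\|\bar r-k\|^2$. Since $\ip{\bar r}{k}=\ip{r}{k}$
by~\eqref{eq:orth},
\begin{equation}
  \|\bar r\|^2
  \;=\;e^2+2\ip{r}{k}-\|k\|^2
  \;\le\;e^2+\frac{C\alpha}{p}
  \;=\;\kappa^2.
  \label{eq:square}
\end{equation}

Now write $g=h+(g-\bar g)+(\bar g-h)$. By~\eqref{eq:orth}, $g-\bar g$ is
orthogonal to $\bar r$, and $\bar g-h$ is orthogonal to $r-\bar r$. Therefore, by
multicalibration, Cauchy--Schwarz and~\eqref{eq:square},
\begin{equation}
  |\ip{r}{g}|
  \;=\;\bigl|\ip{r}{h}+\ip{r-\bar r}{g-\bar g}+\ip{\bar r}{\bar g-h}\bigr|
  \;\le\;\frac{\alpha\tau_h(f)}{p}+\lambda\varphi+\kappa\psi.
  \label{eq:split}
\end{equation}
Multiplying by $p/\Prob(g=1,B)$ turns the left side into
$|\E[Y-f\mid g=1,B]|$, and the bound follows by maximizing over $I\in\calI_g$.
The last assertion holds because $\kappa^2\le\chi^2$.
\end{proof}

\subsection{Proof of Theorem 2}
\label{app:acc}

\accuracy*

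\begin{proof}
The change of decision is
\[
  D:=\ind{\{f^\star\ge1/2\}}-\ind{\{f_0\ge1/2\}}
    =g_-\,\ind{\{f^\star\ge1/2\}}-g_+\,\ind{\{f^\star<1/2\}}.
\]
Every decision $z\in\{0,1\}$ satisfies $\ind{\{z=Y\}}=1-Y+z(2Y-1)$. Hence
\[
  \Acc(f^\star)-\Acc(f_0)
  =\E[(2Y-1)D]
  =\E[(2f^\star-1)D]+2\,\E[(Y-f^\star)D].
\]
The variable $D$ vanishes outside $\calC$. On $\calC$ it equals $+1$ if
$f^\star\ge\frac12$ and $-1$ otherwise, so
$(2f^\star-1)D=|2f^\star-1|\,\ind{\{X\in\calC\}}$. Finally, applying
Definition~\ref{def:mc} to $g_-$ on $[\frac12,1]$ and to $g_+$ on $[0,\frac12)$
gives $|\E[(Y-f^\star)D]|\le\alpha(\tau^\uparrow+\tau^\downarrow)$.
\end{proof}

\end{document}
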